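# Fairly Dividing Non-identical Random Items: Exact Maximin Shares up to Logarithmic Bundle Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether exact fairness is possible in random instances when every item has its own, completely arbitrary, distribution. Each of $n$ agents independently draws a signal for each item. She values a bundle by a common function that is nondecreasing in her signals for its items. The model includes goods, chores, complementarities, and any feasibility constraint that treats the agents alike.

If bundles have at most $a\log n$ items, for a small absolute constant $a$, then with high probability some allocation gives every agent the largest of the $n$ maximin shares. For additive utilities in $[0,1]$ with means bounded away from zero, no limit on bundles is needed when the number of goods is at most a small multiple of $n\log n$. Both results persist, with smaller constants, when each agent's distribution is distorted by a fixed factor $\Lambda$ per item. For every fixed $\Lambda>1$, the orders $\log n$ and $n\log n$ are optimal. Without distortion, and with bundles of any size, all but $O(\sqrt{n\log n})$ agents can get their exact shares with high probability.

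## 1 Introduction

Fair allocations of indivisible items can fail to exist, but they often exist in random instances. Dickerson et al. (2014) showed this for envy-freeness. Manurangsi and Suksompong (2021) sharpened the bounds, and Bai and Gölz (2022) allowed the agents to differ. Kale, Kulkarni and Garg (2025) allow the items to differ: all values for item $j$ are drawn from a distribution $\mathcal U_j$. They obtain envy-free or proportional allocations under regularity conditions on these distributions, such as bounds on their densities.

For those two notions some condition is unavoidable. If every $\mathcal U_j$ is a point mass, the agents are identical, and both notions demand an exactly equal split. The *maximin share* (MMS) of Budish (2011) has no such obstacle, because identical agents can always get it. This suggests the following question.

*Do exact MMS allocations of non-identical random items exist with high probability, however little randomness the distributions contain?*

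In the worst case MMS allocations need not exist, and the standard counterexamples are small perturbations of identical valuations (Kurokawa, Procaccia and Wang 2016; Feige, Sapir and Tauber 2021). Having many agents does not help. There are additive counterexamples with $n+O(\log n)$ goods (Ezra and Garbuz 2026a), and a loss of an $\Omega(1/\log n)$ fraction can be forced (Feige and Grinberg 2026a). Recent worst-case work therefore approximates the shares (Lin et al. 2026; Feige and Grinberg 2026b) or serves almost all agents (Ezra and Garbuz 2026b).

With complementarities no approximation is possible, even for bundles of two items. Place $2n$ items on a cycle. Let some agents want any edge of one perfect matching, and let the others want any edge of the other. Every share is positive, yet some agent must get nothing she wants.

For random additive instances, Amanatidis et al. (2017) prove exact existence for uniform values. Kurokawa, Procaccia and Wang (2016) prove it when each agent draws all her values from one distribution whose variance is bounded below. Farhadi et al. (2019) consider item-specific distributions and approximate weighted shares when items are plentiful. Bai et al. (2022) study randomly perturbed utilities. For non-additive valuations, Manurangsi (2026) obtains envy-freeness when each agent independently renames the items at random and $m$ is a large multiple of $n$. The exact guarantees in these works rely on the randomness to make the agents disagree.

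We answer the question positively for bundles of up to logarithmic size. The result needs neither disagreement nor additivity.

### 1.1 Our Model

**Fair allocation problem.** There are agents $N=[n]$ and items $M=[m]$. An allocation is a tuple $A=(A_1,\dots,A_n)$ of disjoint bundles. The *feasible* allocations form a nonempty family $\mathcal F$ that is closed under permuting the bundles among the agents. For example, $\mathcal F$ may require that all items be assigned, or that bundles be connected in a graph or free of conflicts.

Agent $i$ has a signal vector $x_i\in\mathbb R^m$ and utility $u_i(B)=v(B,x_i)$. Here $v(B,\cdot)$ is a real Borel function that depends only on the coordinates in $B$ and is nondecreasing in each. Its dependence on $B$ is arbitrary.

By the *additive model* we mean signals in $[0,1]$, $v(B,x)=\sum_{j\in B}x_j$, and no feasibility constraint. In that model leftover goods can be handed out without harm.

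**Distributions of utilities.** Item $j$ has an arbitrary distribution $\mathcal U_j$ on $\mathbb R$, and $x_1,\dots,x_n$ are independent. The model has *distortion* $\Lambda\ge1$ if each $x_i$ has a positive Borel density, relative to $\prod_j\mathcal U_j$, that changes by a factor of at most $\Lambda$ when one coordinate changes.

For $\Lambda=1$, all signals are independent and $x_{ij}\sim\mathcal U_j$, as in Kale, Kulkarni and Garg (2025). Larger $\Lambda$ allows asymmetric agents and correlated items.

**Fairness notions.** Define
$$\mathrm{MMS}_i=\max_{A\in\mathcal F}\min_k u_i(A_k),\qquad \mathrm{OPT}=\max_{A\in\mathcal F}\min_i u_i(A_i).$$
An *MMS allocation* is a feasible $A$ with $u_i(A_i)\ge\mathrm{MMS}_i$ for all $i$. One exists whenever $\mathrm{OPT}\ge\max_i\mathrm{MMS}_i$. All parts of the model may depend on $n$, and "with high probability" refers to $n\to\infty$. Logarithms are natural unless marked otherwise.

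## 2 Our Contribution and Techniques

### 2.1 Small Bundles

Throughout, $n_0$ is a sufficiently large absolute constant.

**Theorem 2.1.** *Let $n\ge n_0$. Suppose the model has distortion $\Lambda$ and every feasible bundle has at most $b$ items, where*
$$1\le b\le\frac{\log n}{400\log(2\Lambda)}.$$
*Then $\mathrm{OPT}\ge\max_i\mathrm{MMS}_i$ with probability at least $1-n^{-2/5}$.*

The main difficulty is the agent with the largest share, whose signals are atypical. Suppose $n-1$ goods are always worth $1$, and a last good is worth $1$ with probability $1/n$ and $0$ otherwise. With constant probability exactly one agent has share $1$. To give everyone $1$, we must give her the last good. So the proof cannot discard events of probability $1/n$, and it must decide which bundle such an agent keeps.

We offer an agent's maximin bundles to the others in random order. We then look for a minimal set of her signals that they would have to borrow in order to reach her share, possibly with a different partition. This adapts the minimal fragments of Park and Pham (2024), which build on Alweiss et al. (2021) and Frankston et al. (2021). As in Kahn, Narayanan and Park (2021), two rounds of exposure suffice.

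Two further ideas are needed. First, the lender is herself one of the agents, so the count must remove the borrowed signals from her own vector. Second, one application gives failure probability about $1/n$ per agent, which is too large for a union bound. We therefore apply the argument twice. An imaginary group of agents locates the one bundle that is hard to pass on, and the real agent starts by keeping that bundle. The two failure probabilities multiply.

### 2.2 Additive Utilities

In the additive model we need not limit the bundles.

**Theorem 2.2.** *For every $c\in(0,1]$ there is $a_c>0$ with the following property. In the additive model with distortion $\Lambda$, suppose $n\ge n_0$, every $\mathcal U_j$ has mean at least $c$, and $m\le a_c\,n\log n/\log(2\Lambda)$. Then $\mathrm{OPT}\ge\max_i\mathrm{MMS}_i$ with probability at least $1-n^{-2/5}$.*

Variances may be zero or arbitrarily small here. If they are bounded below, a standard matching argument covers all larger $m$.

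**Corollary 2.3.** *In the additive model with $\Lambda=1$, suppose every $\mathcal U_j$ has variance at least a constant $c>0$. Then, for any $m$, an MMS allocation exists with high probability.*

### 2.3 Large Bundles

Once any fixed distortion is allowed, the logarithmic bounds cannot be improved.

**Theorem 2.4.** *Let $\Lambda>1$ and $n\ge12$, and let $d$ be an integer with*
$$d\ge\frac{8\log n}{\log\big((1+\Lambda)^2/(4\Lambda)\big)}.$$
*There is an additive model with distortion $\Lambda$, $m=5dn$ goods, and independent values in $[1/2,1]$, in which no MMS allocation exists with probability at least $1-2/n^2$. This remains true if bundles are limited to $5d$ goods.*

Thus, for $2\le\Lambda\le n^{1/400}$, the largest bundle size that guarantees exact shares is $\Theta(\log n/\log\Lambda)$. For fixed $\Lambda>1$ and $c\le1/2$, the largest number of goods for which Theorem 2.2 holds is $\Theta(n\log n)$.

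This obstruction does not apply when $\Lambda=1$. In that case we obtain a weaker guarantee with no size restriction.

**Theorem 2.5.** *Let $\Lambda=1$, with $m$, $v$, $\mathcal F$ and the distributions arbitrary. With high probability, some feasible allocation gives all but $2\sqrt{n\log n}$ agents their maximin shares.*

**Organization.** Section 3 sets up the probabilistic tools. Section 4 proves Theorem 2.1, and Section 5 treats additive utilities. Sections 6 and 7 prove Theorems 2.4 and 2.5.

## 3 Preliminaries

The following two results are used only for Corollary 2.3 and Theorem 2.5.

**Lemma 3.1** (McDiarmid 1989). *Let $Z$ be a function of $k$ independent variables, each of which can change it by at most $1$. For $t\ge0$, both $\Pr[Z\ge\mathbb EZ+t]$ and $\Pr[Z\le\mathbb EZ-t]$ are at most $e^{-2t^2/k}$.*

**Lemma 3.2** (Erdős and Rényi 1964). *Suppose the edges of a bipartite graph with $n$ vertices per side appear independently, each with probability at least a fixed $p>0$. Then the graph has a perfect matching with probability $1-o(1)$.*

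### 3.1 Ranks and Tokens

Let $q_j(r)=\sup\{x:\mathcal U_j([x,\infty))\ge r\}$ for $r\in(0,1)$. This nonincreasing function maps the uniform distribution to $\mathcal U_j$. We may therefore generate the signals as $x_{ij}=q_j(r_{ij})$. The *rank vector* $r_i\in(0,1)^m$ has a density that changes by a factor of at most $\Lambda$ when one coordinate changes.

From now on we write $v$ as a function of ranks, so **smaller ranks are better**. Let $\mu(z)$ be the maximin share of an agent with rank vector $z$.

Fix a power of two $\lambda=2^\kappa\ge\max\{\Lambda,2\}$. The ratio bound on a density survives conditioning and taking marginals. Hence, given any other ranks, $r_{ij}$ has density at least $1/\lambda$.

For $r\in(0,1)$, let $\operatorname{lev}(r)$ be the integer $k\ge1$ with $2^{-k}\le r<2^{1-k}$. A *token* is a triple $(i,j,k)$ consisting of an agent, an item and a level $k\ge1$. It is *held* if $r_{ij}\le2^{-k}$, and it is *rare* if $k>\kappa$.

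A *sprinkle* is a random set that contains each token of level $k$ independently with probability $2^{-k}/(4\lambda)$. It is almost surely finite, and all token sets below are finite. Write $p(F)$ for the probability that a sprinkle contains $F$.

**Lemma 3.3.** *Two independent sprinkles can be coupled with the ranks, independently for different agents, so that all their tokens are held.*

*Proof.* Expose an agent's ranks one at a time. Let $K$ be the highest level sprinkled on $(i,j)$, or $0$ if there is none. For $k\ge1$,
$$\Pr[K\ge k]\le2^{-k}/\lambda\le\Pr[r_{ij}\le2^{-k}\mid\text{earlier ranks}].$$
Generate $K$ and $r_{ij}$ by inverse transforms of one fresh uniform variable, so that $K\ge k$ implies $r_{ij}\le2^{-k}$. Then draw the tokens on $(i,j)$ conditionally on $K$. ∎

Let $F$ be a set of tokens on distinct items. A rank vector $z$ *matches* $F$ if $\operatorname{lev}(z_j)=k$ for every rare $(i,j,k)\in F$. In that case, obtain $z^F$ from $z$ by multiplying each such $z_j$ by $2^{k-1}$, which moves it into $[1/2,1)$. Note that $z\le z^{F'}\le z^F$ for $F'\subseteq F$.

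**Lemma 3.4.** *If $z$ is an agent's rank vector and $\varphi\ge0$ is Borel, then*
$$\mathbb E\big[\mathbf 1\{z\text{ matches }F\}\,\varphi(z^F)\big]\le(8\lambda^2)^{|F|}\,p(F)\,\mathbb E\varphi(z).$$

*Proof.* Change variables from $z$ to $z^F$. A rare token of level $k$ contributes $2^{1-k}$ from the Jacobian and at most $\lambda$ from the density. Their product equals $8\lambda^2\cdot2^{-k}/(4\lambda)$. For a token that is not rare, this same expression is at least $1$. ∎

## 4 Maximin Shares for Small Bundles

A *plan* for $z$ is a feasible allocation with bundles of at most $b$ items, in which each bundle $B$ has one of two labels:

- *personal*, which requires $v(B,z)\ge\mu(z)$;
- *common*, which requires $v(B,(1/\lambda,\dots,1/\lambda))\ge\mu(z)$.

At least one bundle must be personal. Common bundles are needed only in Section 5.

**Proposition 4.1.** *Let $n\ge n_0$. Suppose every $z$ has a plan and $Q:=3(16\lambda^2)^b\le n^{1/50}$. Then $\mathrm{OPT}\ge\max_i\mathrm{MMS}_i$ with probability at least $1-n^{-2/5}$.*

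For each $z$, choose the first plan in a fixed list of labeled allocations. Put
$$\ell=\lceil6n^{1/50}\rceil,\qquad\delta=7n^{-24/25}.$$
For large $n$ we have $\ell Q/n\le\delta\le1/4$ and $2^{-\ell}\le\delta^2$.

### 4.1 Critical Sets

A token set $X$ *credits* agent $i$ with rank $2^{-k}$ on item $j$, where $k$ is the highest level with $(i,j,k)\in X$. Consider the feasible allocations in which every assigned agent–item pair has a token in $X$. Let $\Phi_0(X)$ be the largest minimum utility of such an allocation under the credited ranks, or $-\infty$ if there is none.

For an agent $a$, define $\Phi_a(y,X)$ in the same way, except that $a$ needs no tokens and is evaluated at the rank vector $y$. If all tokens of $X$ are held, then
$$\mathrm{OPT}\ge\Phi_0(X)\quad\text{and}\quad\mathrm{OPT}\ge\Phi_a(r_a,X).\tag{1}$$
Below, $\Phi(y,X)$ denotes either function. It is nondecreasing in $X$ and nonincreasing in $y$.

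A token set is *$h$-small* if it involves at most $h$ agents and has at most $b$ tokens for each. Let $T_h(y,X,Y)$ be an $h$-small set $T\subseteq Y$ that maximizes $\Phi(y,X\cup T)$, with ties broken in a fixed order. Call $F$ *critical for $(h,y,X,Y)$* if
$$F\subseteq T_h(y,X,Y\cup F).$$

**Lemma 4.2.**

*(a) Let $V$ be an $h$-small set of tokens on distinct items. Suppose $z$ matches $V$ and $\Phi(z^V,X\cup V)\ge t$. For every $Y$, some $F\subseteq V$ is critical for $(h,z^F,X,Y)$ and satisfies $\Phi(z^F,X\cup Y\cup F)\ge t$.*

*(b) Fix $h,y,X$, and let $Y$ be a sprinkle. Summing over the sets $F$ that involve exactly $s$ agents,*
$$\sum_Fp(F)\Pr[F\text{ is critical for }(h,y,X,Y)]\le\binom hs2^{bs}.$$

*Proof.* (a) Call $F\subseteq V$ sufficient if some $h$-small $T\subseteq Y\cup F$ has $\Phi(z^F,X\cup T)\ge t$. The set $V$ is sufficient. Take an inclusion-minimal sufficient $F$, and let $T=T_h(z^F,X,Y\cup F)$ and $F'=F\cap T$. Since $T\subseteq Y\cup F'$ and $z^{F'}\le z^F$, the set $F'$ is sufficient. Hence $F'=F$, so $F$ is critical. The inequality follows from monotonicity.

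(b) Conditioned on containing $F$, a sprinkle has the law of $Y\cup F$. The term for $F$ therefore equals $\Pr[F\subseteq T_h(y,X,Y)]$. An $h$-small set has at most $\binom hs2^{bs}$ subsets that involve exactly $s$ agents. ∎

### 4.2 Two Rounds of Exposure

Fix an agent $a$ and write $z=r_a$.

**Lemma 4.3.** *Let $W$ be a random $n$-small set of tokens on distinct items, always matched by $z$. Suppose that*
$$\Pr[F\subseteq W\mid z]\le(3/n)^s\quad\text{for every }F\text{ involving }s\text{ agents}.\tag{2}$$
*Let $G$ be a fixed set of tokens on distinct items such that, whenever $W\ne\emptyset$, $z$ matches $G$ and $W$ avoids the items of $G$. Put $\pi=\Pr[z\text{ matches }G]$. Let $Y_1,Y_2$ be independent sprinkles, independent of $(z,W)$. Define the following events:*

- *$D_0$: some $F\subseteq W$ involving more than $\ell$ agents is critical for $(n,z^F,\emptyset,Y_1)$;*
- *$D_s$, for $s\ge1$: some $F\subseteq W$ involving exactly $s$ agents is critical for $(\ell,z^F,Y_1,Y_2)$.*

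*Then $\Pr[D_0]\le\pi\delta^2$, and $\Pr[D_s]\le\pi\delta^s$ for $s\ge1$. Moreover, one of these events occurs whenever*
$$\Phi(z^W,W)\ge\mu(z)>\Phi(z,Y_1\cup Y_2).\tag{3}$$

*Proof.* Assume (3). Apply Lemma 4.2(a) with $t=\mu(z)$, $h=n$, $V=W$, $X=\emptyset$ and $Y=Y_1$, obtaining $F_1$. Unless $D_0$ occurs, $F_1$ is $\ell$-small. Apply the lemma again with $h=\ell$, $V=F_1$, $X=Y_1$ and $Y=Y_2$, obtaining $F_2$. The strict inequality in (3) forces $F_2\ne\emptyset$, so some $D_s$ with $s\ge1$ occurs.

To bound $\Pr[D_s]$, fix a set $F$ on distinct items that involves $s$ agents and has at most $bs$ tokens. If $F\subseteq W$, then $z^F$ still matches $G$. Let
$$\varphi_F(y)=\mathbf 1\{y\text{ matches }G\}\Pr[F\text{ is critical for }(\ell,y,Y_1,Y_2)].$$
By (2) and Lemma 3.4, the probability that $F$ witnesses $D_s$ is at most
$$(3/n)^s(8\lambda^2)^{bs}\,p(F)\,\mathbb E\varphi_F(z).$$
Sum over $F$, and use Lemma 4.2(b) for each fixed $z$ and $Y_1$. This gives
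$$\Pr[D_s]\le\pi\binom\ell s(Q/n)^s\le\pi\delta^s.$$
The same computation for the first round, together with $\ell\ge6Q$, gives
$$\Pr[D_0]\le\pi\sum_{s>\ell}\binom ns(Q/n)^s\le\pi\sum_{s>\ell}(eQ/s)^s\le\pi2^{-\ell}\le\pi\delta^2.\qquad∎$$

We obtain $W$ from the plan of $z$. A bundle $B$ handed to agent $i$ *requests* one token for each $j\in B$. This token is $(i,j,\operatorname{lev}(z_j))$ if $B$ is personal, and $(i,j,\kappa)$ if $B$ is common. The requested tokens are matched by $z$, and they credit agent $i$ with utility at least $\mu(z)$ for $B$.

Suppose $n'\ge n-1$ bundles are handed to $n'$ agents by a uniformly random bijection. Then the set $W$ of requested tokens satisfies (2). Indeed, given $z$, the event $F\subseteq W$ prescribes the bundles of $s$ agents. Its probability is therefore at most $(n'-s)!/n'!\le(e/n')^s\le(3/n)^s$.

### 4.3 Keeping One Bundle

Let $G$ be a possibly empty set of rare tokens on distinct items. Let $E_G$ be the event that $z$ matches $G$ and some personal bundle of its plan contains all items of $G$. The event $E_\emptyset$ always holds.

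**Lemma 4.4.** $\Pr[E_G\text{ and }\mathrm{OPT}<\mu(z)]\le2\delta\Pr[z\text{ matches }G]$.

*Proof.* On $E_G$, let agent $a$ keep the first such personal bundle. Hand the other bundles to the other agents uniformly at random, and let $W$ be the set of tokens they request. Outside $E_G$, put $W=\emptyset$. On $E_G$ the vector $z^W$ agrees with $z$ on the kept bundle, so $\Phi_a(z^W,W)\ge\mu(z)$.

Take the sprinkles from Lemma 3.3. The function $\Phi_a$ ignores the tokens of agent $a$, so we may redraw those tokens independently. The sprinkles are now independent of $(z,W)$, and $\mathrm{OPT}\ge\Phi_a(z,Y_1\cup Y_2)$ still holds.

The event in the lemma therefore implies (3) for $\Phi_a$. By Lemma 4.3, its probability is at most $\pi(\delta^2+\delta/(1-\delta))\le2\delta\pi$. ∎

### 4.4 Choosing the Bundle to Keep

*Proof of Proposition 4.1.* Now let $Y_1,Y_2$ be independent sprinkles that are independent of the entire instance, and put $Y=Y_1\cup Y_2$. We claim that for every agent $a$, with $z=r_a$,
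$$\Pr[\mathrm{OPT}<\mu(z)\text{ and }\Phi_0(Y)<\mu(z)]\le4\delta^2.\tag{4}$$

Hand all $n$ bundles of the plan of $z$ to the $n$ agents by an independent uniform bijection, and let $W$ be the set of requested tokens. Then $\Phi_0(W)\ge\mu(z)$. Apply Lemma 4.3 with $\Phi=\Phi_0$ and $G=\emptyset$. The event in (4) implies one of $D_0,D_1,D_2,\dots$, and those other than $D_1$ have total probability at most $3\delta^2$.

For $D_1$, fix a set $F$ of at most $b$ tokens on distinct items that involves exactly one agent. Let $G(F)$ be the set of its rare tokens. If $F\subseteq W$, then $F$ is requested by a single bundle. Only personal bundles request rare tokens, so $E_{G(F)}$ holds. Given the whole instance, $F\subseteq W$ has probability at most $1/n$. Lemma 4.4, and Lemma 3.4 with $\varphi=1$, now give
$$\Pr[F\subseteq W\text{ and }\mathrm{OPT}<\mu(z)]\le\frac{2\delta}n\Pr[z\text{ matches }F]\le\frac{2\delta}n(8\lambda^2)^b\,p(F).$$
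Since $\Phi_0$ has no rank argument, whether $F$ is critical depends only on $Y_1,Y_2$. It is therefore independent of the event just bounded. By Lemma 4.2(b),
$$\Pr[D_1\text{ and }\mathrm{OPT}<\mu(z)]\le\frac{2\delta}n(8\lambda^2)^b\,\ell\,2^b\le\delta^2.$$
This proves (4).

Let $\varepsilon=2\delta\sqrt n<1$, and choose $t\in[-\infty,\infty)$ with
$$\Pr[\Phi_0(Y)<t]\le\varepsilon\le\Pr[\Phi_0(Y)\le t].$$
By Lemma 3.3 and (1), $\mathrm{OPT}$ stochastically dominates $\Phi_0(Y)$. Hence $\Pr[\mathrm{OPT}<t]\le\varepsilon$. Because $Y$ is independent of the instance, (4) gives
$$\varepsilon\Pr[t\le\mathrm{OPT}<\mathrm{MMS}_a]\le4\delta^2$$
for each agent $a$. Altogether,
$$\Pr\big[\mathrm{OPT}<\max_a\mathrm{MMS}_a\big]\le\varepsilon+\frac{4n\delta^2}\varepsilon=28n^{-23/50}\le n^{-2/5}.\qquad∎$$

*Proof of Theorem 2.1.* A maximin partition with all bundles labeled personal is a plan. Choose $\lambda\le2\Lambda$. Then $Q\le3(64\Lambda^2)^b\le(2\Lambda)^{8b}\le n^{1/50}$, so Proposition 4.1 applies. ∎

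## 5 Maximin Shares for Additive Utilities

A maximin partition may contain very large bundles of goods that the agent happens to value little. We replace them by common bundles.

*Proof of Theorem 2.2.* If $m<n$, all shares are zero, so assume $m\ge n$. Put
$$a_c=\frac c{1200\log_2(4/c)},\qquad\Lambda'=\max\{\Lambda,2/c\},\qquad b=\left\lceil\frac{2m}{cn}\right\rceil\le\frac{3m}{cn}.$$
Choose the power of two $\lambda$ in $[\Lambda',2\Lambda']$. Since $\log(2\Lambda')\le\log_2(4/c)\log(2\Lambda)$, we have $b\le\log n/(400\log(2\Lambda'))$. As above, $Q\le n^{1/50}$.

A variable in $[0,1]$ with mean at least $c$ is at least $c/2$ with probability at least $c/2$. Hence $q_j(1/\lambda)\ge c/2$ for all $j$. At rank $1/\lambda$, any $b$ goods are therefore worth at least $m/n\ge\mu(z)$.

Take a maximin partition for $z$. Label its bundles of size at most $b$ personal. There is at least one, since $b\ge m/n$. Trim every other bundle to $b$ goods and label it common. The result is a plan, so Proposition 4.1 applies. ∎

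*Proof of Corollary 2.3.* Let $e_j$ be the mean of $\mathcal U_j$, and let $k=\lfloor m/n\rfloor$. The variance bound implies $e_j\ge c$, so Theorem 2.2 covers $k<8/c$. For $k\ge8/c$ we use threshold matchings, as Kale, Kulkarni and Garg (2025) do for proportionality.

For $X\sim\mathcal U_j$ we have $\mathbb E(X-e_j)_+=\frac12\mathbb E|X-e_j|\ge c/2$. Hence $\Pr[X\ge e_j+c/4]\ge c/4$. Sort the goods by decreasing mean, and cut the first $kn$ into blocks of $n$. In each block, seek a perfect matching using the pairs with $x_{ij}\ge e_j+c/4$.

By Lemma 3.2 and Markov's inequality, with high probability at most $ck/16$ blocks fail. The smallest means of the blocks sum to at least $\frac1n\sum_je_j-1$, and each threshold is at most $1$. So every agent receives at least
$$\frac1n\sum_je_j-1+\frac{ck}4-\frac{ck}{16}\ \ge\ \frac1n\sum_je_j+\frac{ck}{16}.$$
By Lemma 3.1, with probability at least $1-1/n$ all agents have $u_i(M)\le\sum_je_j+\sqrt{m\log n}$. Since $\sqrt{m\log n}/n=o(k)$, every agent receives at least $u_i(M)/n\ge\mathrm{MMS}_i$. ∎

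## 6 Non-existence for Large Number of Goods

We use the conflict between rows and columns that underlies the worst-case examples of Kurokawa, Procaccia and Wang (2016) and Feige, Sapir and Tauber (2021). In our version, a sum over many goods amplifies a small difference between the agents' distributions.

*Proof of Theorem 2.4.* Index $n$ rows and $n$ columns by $\{0,\dots,n-1\}$. Put $d$ goods in each cell $(k,l)$ whose indices have cyclic distance at most $2$. The goods are the edges of a connected bipartite multigraph on the rows and columns. Every nonempty set $J$ of columns has at least $\min\{n,|J|+2\}$ neighboring rows.

**Base values.** Let $\tau=15d/4$. Let $\mathcal A$ be the affine space of weightings $w$ in which every row and column has weight $\tau$. It contains the constant weighting $3/4$. We claim that if $w(S)=\tau$ for all $w\in\mathcal A$, then $S$ is a row or a column.

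The indicator of such an $S$ lies in the span of the constraints. So it equals $\alpha_k-\beta_l$ on the goods of cell $(k,l)$, where $\sum_k\alpha_k-\sum_l\beta_l=1$. By connectivity, a common shift makes all these coefficients integers. For integer $t$, let
$$I_t=\{k:\alpha_k\ge t\},\qquad J_t=\{l:\beta_l\ge t\}.$$
A good in cell $(k,l)$ belongs to $S$ exactly when $k\in I_t$ and $l\notin J_t$ for some $t$. All neighbors of $J_t$ lie in $I_t$. Thus the differences $|I_t|-|J_t|$ are nonnegative, and they sum to $1$.

By the bound on neighbors, difference $0$ means that both sets are empty or both are full, and such a $t$ contributes no goods. Difference $1$ means that $(|I_t|,|J_t|)$ is $(1,0)$ or $(n,n-1)$. These cases give a row and a column, which proves the claim.

By avoiding finitely many proper affine subspaces, we can choose $w\in\mathcal A$ with entries in $[5/8,7/8]$ such that only rows and columns have weight $\tau$. Let $\Delta>0$ be the least value of $|w(S)-\tau|$ over all other sets $S$. Fix $0<\eta<\min\{1/8,\Delta/m\}$.

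**Random values.** Call an index *tight* if it is not a multiple of $3$. For each tight $k$, put $k^*=3\lfloor k/3\rfloor$ and modify the base values as follows:

- subtract $\eta/2$ from each good in cell $(k,k)$;
- add $\eta$ times a random bit to each good in cell $(k,k^*)$, and call these *row bits*;
- do the same in cell $(k^*,k)$, and call these *column bits*.

All bits of all agents are independent. Let $\theta=\Lambda/(1+\Lambda)$. For $\lfloor n/2\rfloor$ *row agents*, row bits equal $1$ with probability $\theta$ and column bits with probability $1-\theta$. For the remaining *column agents* the two probabilities are exchanged. Relative to unbiased bits, the distortion is $\theta/(1-\theta)=\Lambda$. All values lie in $[1/2,1]$.

For a given agent and cell, the likelier outcome fails to have a strict majority with probability at most $(4\theta(1-\theta))^{d/2}\le n^{-4}$. So with probability at least $1-2/n^2$ this never happens. A row agent then values every row at least $\tau$ and every tight column below $\tau$. The symmetric statement holds for column agents. In particular, all shares are at least $\tau$, with or without the limit of $5d$ goods.

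Suppose an allocation gives everyone at least $\tau$. The modifications change any bundle's value by less than $\Delta$, so every bundle has base weight at least $\tau$. The total base weight is $n\tau$, so the bundles partition the goods and each is a row or a column. By connectivity, they are all rows or all columns. In either case at least $\lfloor n/2\rfloor$ agents need a bundle whose index is not tight. There are only $\lceil n/3\rceil$ such bundles, a contradiction. ∎

## 7 Almost All Agents for Large Bundles

The next lemma applies the coupling method of McDiarmid (1980).

**Lemma 7.1.** *If $\Lambda=1$, then $\Pr[\mathrm{OPT}\ge t]\ge\Pr[\mathrm{MMS}_1\ge t]$ for every $t$.*

*Proof.* Start with all agents sharing one uniform rank vector, so that $\mathrm{OPT}=\mathrm{MMS}_1$. Item by item, replace the shared rank by $n$ independent ranks. We show that no step decreases the probability of success, meaning $\mathrm{OPT}\ge t$.

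At the step for item $j$, fix all ranks of the other items. If success is possible without assigning $j$, nothing changes. Otherwise, let $S_i$ be the set of ranks $r_{ij}$ for which some successful allocation gives $j$ to $i$. Each $S_i$ is an initial interval of $(0,1)$. With a shared rank, success has probability $\max_i|S_i|$. With independent ranks it has probability $1-\prod_i(1-|S_i|)$, which is at least as large. ∎

*Proof of Theorem 2.5.* Choose $t$ with $\Pr[\mathrm{MMS}_1>t]\le1/n\le\Pr[\mathrm{MMS}_1\ge t]$. Let $Z$ be the largest number of agents who get at least $t$ in one feasible allocation. Lemma 7.1 gives $\Pr[Z=n]\ge1/n$.

Changing one agent's ranks changes $Z$ by at most $1$. The upper tail in Lemma 3.1 therefore gives $\mathbb EZ\ge n-\sqrt{(n\log n)/2}$. The lower tail then gives $Z\ge n-\sqrt{2n\log n}$ with probability at least $1-1/n$.

The expected number of agents with share above $t$ is at most $1$. With high probability there are at most $\frac12\sqrt{n\log n}$ of them. Together, the two exceptional groups have fewer than $2\sqrt{n\log n}$ agents. ∎

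## 8 Discussion and Future Work

For bundles of up to logarithmic size, exact maximin shares need no regularity of the item distributions and no additivity. Under any fixed distortion $\Lambda>1$, this is the right order for the bundle size.

Our results are asymptotic, and we have not optimized the constants. They also concern existence only. A polynomial-time version of Theorem 2.2 would solve 3-Partition, since point masses are allowed.

The main remaining question is whether the exceptional agents in Theorem 2.5 can be removed. We do not know this even for additive utilities. By Theorem 2.4, a proof would have to break down under every fixed distortion $\Lambda>1$.
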